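\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}
\newcommand{\prob}{\rightarrow_{\mathbb{P}}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large\textbf{On the Fluctuations of Adaptive Sequential Monte Carlo Methods without Smoothness}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Adaptive Sequential Monte Carlo (SMC) methods tune their weights and Markov kernels with summary statistics of their own particles. The central limit theorem (CLT) of Beskos, Jasra, Kantas and Thi\'ery for these methods, like its later refinement, rests on a first-order expansion of the kernels in the tuning parameter. We show that no such expansion is needed. Suppose that the statistics have spread-out laws, as the first and second moments of a continuous variable do. Then continuity in probability at the single limiting parameter gives a CLT with the covariance of the ideally tuned algorithm, also for unbounded statistics and test functions. Adaptation affects only the centring. When the targets do not depend on the tuning, the centring is unaffected too, and the Monte Carlo rate holds even for kernels that are merely measurable in the parameter. The proof uses the genealogy of the particles to compare the adaptive algorithm with one tuned by independent noise. For arbitrary bounded statistics, we prove the CLT under a modulus of continuity $\{\log(1/r)\}^{-\alpha}$ with $\alpha>1/2$, and show that it can fail at $\alpha=1/2$.
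\end{abstract}

\section{Introduction}

SMC methods approximate a sequence of distributions $\eta_0,\eta_1,\ldots$ by reweighting, resampling and moving $N$ particles. When the weights and moves are fixed in advance, the fluctuations of the estimates are well understood \cite{chopin04,delmoral}. In practice the moves are usually tuned during the run, for instance with the empirical covariance of the particles \cite{chopin02}. The same particles then choose a kernel and are moved by it, and one needs to know what this double use costs.

The reference result is due to Beskos, Jasra, Kantas and Thi\'ery \cite[Theorems 4.2--4.4]{bjkt}. They prove a CLT and show that, if the targets do not depend on the tuning parameter $\theta$, the asymptotic variance is that of the \emph{perfect} algorithm, which knows the limiting parameter $\bt$. Writing $Q^\theta$ for the product of the weight and the Markov kernel, their assumptions are as follows.
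\begin{itemize}
\item[(A1)] Weights and statistics are bounded. For each bounded measurable $f$, $Q^\theta f(x)$ is continuous at $\bt$, uniformly in $x$.
\item[(A2)] For each such $f$, $\partial_\theta Q^\theta f(x)$ exists and is bounded on a convex set containing the range of the statistic, and is continuous at $\bt$, uniformly in $x$.
\end{itemize}
Du and Guyader \cite[Theorem 2.1]{du} obtain the perfect variance from a uniform first-order expansion at $\bt$ alone, and argue that a regularity assumption of this kind is required. To our knowledge theirs is the weakest general condition available. The CLT of \cite{arbel} for learned transport maps also assumes smoothness. C\'erou and Guyader \cite{cerou} handle the indicator weights of multilevel splitting, under regularity conditions on the integrals of the kernels over level sets. Non-asymptotic bounds for adaptive annealing are given in \cite{giraud}.

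The difficulty is to control an empirical process at a function that depends on the sample. The standard approach bounds a supremum over the parameter, through an entropy or Lipschitz condition \cite{vdvw}. In this article we use instead the randomness of the estimated parameter.

\subsection{Results and Structure}

In the first part of the article we assume that the law of each summary statistic under the corresponding target is \emph{spread out}, meaning that some convolution power of it is not singular. This is a condition on the limiting marginal laws only; the kernels may even be deterministic. Let $\theta^N$ be the parameters chosen by the algorithm, $\gamma_n^N$ its unnormalised particle measure, and $\gamma_n^\theta$ the exact measure for parameters $\theta$. Our main result, Theorem \ref{thm:clt}, states that
\[
\sqrt N\,[\gamma_n^N-\gamma_n^{\theta^N}](\phi)
\]
has the same Gaussian limit as the error of the perfect algorithm. Assumption (A2) is removed, the uniform continuity in (A1) is weakened to continuity in probability, and boundedness of statistics and test functions is weakened to a second moment condition. If $\gamma_n^\theta$ does not depend on $\theta$, this is the equality of asymptotic variances. Otherwise it suffices to differentiate finitely many expectations at the point $\bt$. With no continuity of the kernels at all, the displayed quantity is still bounded in probability (Corollary \ref{cor:wlln}).

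The second part concerns arbitrary bounded statistics, for which some regularity is indeed necessary. A modulus of continuity $\{\log(1/r)\}^{-\alpha}$ with $\alpha>1/2$, which is far weaker than (A2), gives the CLT (Theorem \ref{thm:log}). At $\alpha=1/2$ even the rate $N^{-1/2}$ can fail (Theorem \ref{thm:sharp}). The same example shows that the spread-out condition cannot be deleted from the first part.

The main new tool is Theorem \ref{thm:dec}. It says that the joint law of all the parameters and of half the particles is contiguous to the corresponding law for an algorithm tuned by independent noise. The reason is that, at each time, a positive fraction of the particles end an ancestral line that has never branched, and leave no offspring. These particles randomise the parameter and have no other effect on the future.

Several ingredients are borrowed. That a statistic may reveal little about part of a sample, even when it is a function of the whole sample, underlies the generalisation bounds of \cite{bu,haru} for independent data. Adding noise to limit the bias of adaptive choices is studied in \cite{russo}. Decoupling normalised weights by a gamma variable is a known device, see e.g.\ \cite{james}. The error decomposition is that of \cite{delmoral}, and Theorem \ref{thm:log} uses Dudley's chaining \cite{dudley}. The counterexample is a quantitative form of the folklore trick of hiding a sample in the digits of one average.

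Section \ref{sec:algo} describes the algorithm and Section \ref{sec:ex} gives two examples. Sections \ref{sec:main} and \ref{sec:arb} treat spread-out and arbitrary statistics. Section \ref{sec:app} verifies the assumptions in Bayesian inference and treats adaptive tempering at its random terminal time. Section \ref{sec:sum} concludes, and the appendix contains the counterexample.

\section{Algorithm and Notations}\label{sec:algo}

\subsection{Notations and definitions}

We fix a horizon $n\ge1$ and measurable spaces $E_0,\ldots,E_n$. We write $\mathcal B_b(E)$ for the bounded measurable real functions on $E$, $[N]=\{1,\ldots,N\}$, and $\lambda$ for Lebesgue measure on $\R^d$. Finite measures $\nu_j$ converge \emph{setwise} to $\nu$ if $\nu_j(f)\to\nu(f)$ for all bounded measurable $f$. The symbols $\prob$ and $\Rightarrow$ stand for convergence in probability and in law. We use the Efron--Stein inequality \cite[Chapter 3]{blm} in the following form: a function of $N$ independent variables that changes by at most $2$ when one of them is changed has variance at most $2N$.

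\begin{definition}
A probability measure $\mu$ on $\R^d$ is spread out if $\mu^{*l}$ is not singular with respect to $\lambda$ for some $l\ge1$.
\end{definition}

\subsection{SMC Algorithm}

Let $\theta=(\theta_0,\ldots,\theta_{n-1})\in(\R^d)^n$ and let $\eta_0$ be a probability measure on $E_0$. For $0\le p<n$ we are given a statistic $\xi_{p+1}:E_p\to\R^d$, a weight $G_p^\theta$ on $E_p$, and a Markov kernel $M_{p+1}^\theta$ from $E_p$ to $E_{p+1}$. The last two are jointly measurable in the state and the parameter, and depend on $\theta$ only through $\theta_{0:p}$. (In \cite{bjkt} they depend on $\theta_p$ only.) As in \cite{bjkt,du}, the weights are positive and bounded. After rescaling them we assume throughout that
\[
0<G_p^\theta\le1 .
\]
Put $Q_p^\theta(x,dy)=G_{p-1}^\theta(x)M_p^\theta(x,dy)$ and $Q_{q,p}^\theta=Q_{q+1}^\theta\cdots Q_p^\theta$, with $Q_{p,p}^\theta=\mathrm{Id}$, and define
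\[
\gamma_p^\theta=\eta_0Q_{0,p}^\theta\ ,\qquad
\eta_p^\theta=\frac{\gamma_p^\theta}{\gamma_p^\theta(1)}\ ,\qquad
\Phi_p^\theta(\mu)=\frac{\mu Q_p^\theta}{\mu(G_{p-1}^\theta)}\ ,\qquad
m_p(\theta)=\eta_p^\theta(\xi_{p+1})\ .
\]
Integrals of non-integrable functions are set to zero; this will matter only on events of vanishing probability. Since $m_p$ depends only on $\theta_{0:p-1}$, the equations $\bt_p=m_p(\bt)$ define $\bt$ recursively. We omit the superscript when $\theta=\bt$.

The algorithm draws $x_0^1,\ldots,x_0^N$ independently from $\eta_0$. At time $p$ it forms $\eta_p^N=N^{-1}\sum_i\delta_{x_p^i}$, chooses a parameter $\theta_p^N$, and draws $x_{p+1}^1,\ldots,x_{p+1}^N$ conditionally independently from $\Phi_{p+1}^{\theta^N}(\eta_p^N)$. We consider three ways of choosing the parameter.
\begin{itemize}
\item The \emph{practical} algorithm, with law $\PP$, takes $\theta_p^N=\eta_p^N(\xi_{p+1})$. Results refer to it unless stated otherwise.
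\item The algorithm \emph{frozen} at $\theta$, with law $\PP^\theta$, takes $\theta_p^N=\theta_p$. The perfect algorithm is the one frozen at $\bt$.
\item The \emph{randomised} algorithm, with law $\widetilde\PP$, takes $\theta_p^N=m_p(\theta^N)+N^{-1/2}Z_p$, with independent standard Gaussian vectors $Z_p$ drawn in advance. Conditionally on $\theta^N$, it is a frozen algorithm.
\end{itemize}
In all cases we set $\gamma_p^N=\{\prod_{q<p}\eta_q^N(G_q^{\theta^N})\}\,\eta_p^N$. The local sampling errors are
\[
V_0^N=\sqrt N\,[\eta_0^N-\eta_0]\ ,\qquad V_q^N=\sqrt N\,[\eta_q^N-\Phi_q^{\theta^N}(\eta_{q-1}^N)]\ .
\]
Since $\gamma_{q-1}^NQ_q^{\theta^N}=\gamma_q^N(1)\,\Phi_q^{\theta^N}(\eta_{q-1}^N)$, a telescoping sum gives
\begin{equation}\label{eq:tele}
\Gamma_p^N(f):=\sqrt N\,[\gamma_p^N-\gamma_p^{\theta^N}](f)=\sum_{q=0}^p\gamma_q^N(1)\,V_q^N\big(Q_{q,p}^{\theta^N}f\big)\ .
\end{equation}
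For a jointly measurable family $h=(h^\theta)$ of real functions on $E_p$ we also put
\[
\Delta_p^N(h)=\sqrt N\,[\eta_p^N-\eta_p^{\theta^N}]\big(h^{\theta^N}\big)\ .
\]
Here $h^\theta$ may depend on all of $\theta$, including parameters chosen after time $p$. A single function $f$ is identified with a constant family, and satisfies
\begin{equation}\label{eq:link}
\Gamma_p^N(f)=\gamma_p^N(1)\,\Delta_p^N(f)+\eta_p^{\theta^N}(f)\,\Gamma_p^N(1)\ .
\end{equation}

\section{Motivating Examples}\label{sec:ex}

\subsection{Sequential Bayesian Parameter Inference}\label{sec:bayes}

In the method of \cite{chopin02}, $E_p=\R^r$, $\eta_p$ is the posterior after $p$ observations, and $G_p$ is the conditional likelihood of the next one. Every kernel $M_p^\theta$ preserves $\eta_p$, so $\gamma_p^\theta$ does not depend on $\theta$. The usual statistic is
\begin{equation}\label{eq:mom}
\xi(x)=\big((x_i)_{i\le r},\,(x_ix_j)_{i\le j\le r}\big)\ ,
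\end{equation}
which is unbounded.

Natural kernels can also violate (A1). Suppose that $r\ge2$, that the posterior densities are continuous and positive, and that their covariance matrices have a simple top eigenvalue. Let $v(\theta)$ be a leading unit eigenvector of the estimated covariance, and take the Metropolis kernel with proposal $x+\zeta v(\theta)$, where $\zeta\sim\mathcal N(0,1)$. If $f$ is the indicator of the line $x+\R v(\bt)$, then $M_pf(x)=1$. For $v(\theta)\ne\pm v(\bt)$, however, $M_p^\theta f(x)$ is the rejection probability, whose limit as $\theta\to\bt$ is less than $1$. Section \ref{sec:verif} shows that our results cover this algorithm.

\subsection{Filtering}

Consider a state-space model with transition densities $f_p$ and likelihoods $g_p$. Take $x_p=(u_{p-1},u_p)$, draw $u_p$ from a proposal density $k_p^\theta(u_{p-1},\cdot)$ tuned by $\theta_{p-1}$, and use the weight $G_p^\theta=g_pf_p/k_p^\theta$, assumed positive and bounded. The proposal densities cancel in the measure $\gamma_p^\theta(G_p^\theta\,\cdot\,)$. Hence, if the last kernel $M_n$ is the identity, $\gamma_n^\theta$ is the unnormalised filter and does not depend on $\theta$, although the earlier measures do.

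\section{Asymptotic Results for Spread-Out Summary Statistics}\label{sec:main}

After stating the assumptions, we compare the practical and randomised algorithms in Section \ref{sec:dec}. A weak law of large numbers (WLLN) and the CLT are then deduced from this comparison.

\subsection{Assumptions}

For a family $h$ on $E_p$ let
\[
\|h\|_p^2=\lim_{\delta\downarrow0}\ \sup_{|\theta-\bt|\le\delta}\int|h^\theta|^2\,d\eta_p^\theta\ \in[0,\infty]\ .
\]
Let $\mathcal C_p$ be the class of functions $f$ with $\|f1_{\{|f|>K\}}\|_p\to0$ as $K\to\infty$. It contains $\mathcal B_b(E_p)$, and it equals $L^2(\eta_p)$ when $\eta_p^\theta$ does not depend on $\theta$. The following conditions are required for all $0\le p<n$, with limits taken as $\theta\to\bt$.
\begin{itemize}
\item[(\textbf{H1})] $\eta_{p+1}^\theta\to\eta_{p+1}$ setwise, $\liminf\eta_p^\theta(G_p^\theta)>0$, and the coordinates of $\xi_{p+1}$ belong to $\mathcal C_p$.
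\item[(\textbf{H2})] The law of $\xi_{p+1}$ under $\eta_p$ is spread out.
\item[(\textbf{H3})] For each $f\in\mathcal B_b(E_{p+1})$, $Q_{p+1}^\theta f\to Q_{p+1}f$ in $\eta_p$-probability.
\end{itemize}
If none of the measures $\gamma_p^\theta$ depends on $\theta$, then (H1) only says that $\xi_{p+1}\in L^2(\eta_p)$. In general, (H1) and truncation show that $\eta_p^\theta(f)\to\eta_p(f)$ for $f\in\mathcal C_p$. In particular each $m_p$ is continuous at $\bt$, and by induction on $p$,
\begin{equation}\label{eq:rand}
\theta^N\to\bt\quad\text{in $\widetilde\PP$-probability.}
\end{equation}
The next lemma shows that (H3) implies the first two parts of (H1), since $\eta_p^\theta(G_p^\theta)=\gamma_{p+1}^\theta(1)/\gamma_p^\theta(1)$. Thus (A1) implies both (H1) and (H3).

\begin{lem}\label{lem:set}
(i) If $\nu^\theta\to\nu$ setwise and uniformly bounded functions $h^\theta$ converge in $\nu$-measure to a bounded function $h$, then $\nu^\theta(|h^\theta-h|)\to0$.

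(ii) Under (H3), $\gamma_p^\theta\to\gamma_p$ setwise, and $\|(Q_{q,p}^\theta f-Q_{q,p}f)_\theta\|_q=0$ for $q\le p\le n$ and $f\in\mathcal B_b(E_p)$.
\end{lem}
\begin{proof}
(i) Any sequence $\theta^j\to\bt$ has a subsequence along which $h^{\theta^j}\to h$ $\nu$-almost everywhere. Along it, put $A_k=\bigcup_{j\ge k}\{|h^{\theta^j}-h|>\delta\}$. Then $\limsup_j\nu^{\theta^j}(|h^{\theta^j}-h|>\delta)\le\nu(A_k)$, which tends to $0$ as $k\to\infty$. As $\delta>0$ is arbitrary, the claim follows.

(ii) Suppose that $h^\theta\to h$ boundedly in $\eta_p$-probability. By (H3), $\eta_{p-1}Q_p^\theta$ converges setwise to a multiple of $\eta_p$. Part (i) gives $Q_p^\theta(h^\theta-h)\to0$ in $L^1(\eta_{p-1})$, so $Q_p^\theta h^\theta\to Q_ph$ boundedly in $\eta_{p-1}$-probability. By iteration, $Q_{q,p}^\theta f\to Q_{q,p}f$ boundedly in $\eta_q$-probability. The case $q=0$ gives the first claim. The second follows from (i) with $\nu^\theta=\eta_q^\theta$.
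\end{proof}

\subsection{Decoupling}\label{sec:dec}

For $I\subset[N]$, let $Y_I=\big(\theta^N,(x_p^i)_{0\le p\le n,\,i\in I}\big)$.

\begin{theorem}[Decoupling]\label{thm:dec}
Assume (H1-2). For each $\eps>0$ there are $C_\eps$ and $N_\eps$ such that
\[
\PP(Y_I\in F)\le\eps+C_\eps\,\widetilde\PP(Y_I\in F)
\]
for all $N\ge N_\eps$, all $I\subset[N]$ with $|I|\le2N/3$, and all measurable sets $F$.
\end{theorem}

We need three lemmas, in which (H1-2) are in force. Fix a product of balls $U=U_0\times\cdots\times U_{n-1}$ centred at $\bt$, and $\kappa>0$, such that on $U$ we have $\eta_p^\theta(G_p^\theta)\ge\kappa$ and $\eta_p^\theta(|\xi_{p+1}|^2)$ is bounded. The positive constants $c,C$ below do not depend on $N$, on $\theta\in U$, or on the sets of indices involved. The first lemma is a standard variance bound.

\begin{lem}\label{lem:frozen}
For $\theta\in U$, $p\le n$, $I\subset[N]$, $f\in L^2(\eta_p^\theta)$ and $t>0$,
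\[
\PP^\theta\Big(\Big|\sum_{i\in I}\{f(x_p^i)-\eta_p^\theta(f)\}\Big|>t\sqrt N\Big)\le C\Big\{\frac{\eta_p^\theta(f^2)}{t^2}+\frac1N\Big\}\ .
\]
\end{lem}
\begin{proof}
Under $\PP^\theta$ the terms of \eqref{eq:tele} are martingale differences, so $\gamma_q^N$ has mean measure $\gamma_q^\theta$. We have $\gamma_q^N(1)\le1$ and $(Q_{q,p}^\theta f)^2\le Q_{q,p}^\theta(f^2)$. Each term therefore has second moment at most $\E^\theta\gamma_q^N(Q_{q,p}^\theta f^2)=\gamma_p^\theta(f^2)$. Restrict the sum over particles in the term $q=p$ to $I$, and multiply the other terms by $|I|/N$. This yields
\[
\E^\theta\Big[\Big\{\gamma_p^N(1)\sum_{i\in I}f(x_p^i)-|I|\,\gamma_p^\theta(f)\Big\}^2\Big]\le(p+1)\,N\,\gamma_p^\theta(f^2)\ .
\]
Since $\gamma_p^\theta(1)\ge\kappa^p$, the case $f=1$, $I=[N]$ gives $\PP^\theta(\gamma_p^N(1)<\kappa^p/2)\le C/N$. Now apply the bound to $f-\eta_p^\theta(f)$ and use Chebyshev's inequality.
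\end{proof}

\begin{lem}\label{lem:anti}
After shrinking $U$, the following holds. For all $b,c\in(0,1)$ there is $C$ such that, if $p<n$, $\theta\in U$, $k\ge cN$, and $y_1,\ldots,y_k$ are i.i.d.\ with a law bounded below by $b\,\eta_p^\theta$, then
\[
\Pr\Big(N^{-1/2}\sum_{i=1}^k\xi_{p+1}(y_i)\in A\Big)\le C\,\{\lambda(A)+1/N\}\qquad\text{for all Borel }A\subset\R^d\ .
\]
\end{lem}
\begin{proof}
Let $\nu^\theta$ be the $l$-th convolution power of the law of $\xi_{p+1}$ under $\eta_p^\theta$, where $l$ is such that $\nu=\nu^{\bt}$ is not singular. Lemma \ref{lem:set}(i), applied to $\mu*\mu'(A)=\int\mu'(A-z)\mu(dz)$, shows that convolution preserves setwise convergence. Hence $\nu^\theta\to\nu$ setwise. Let $u^\theta$ be the density of the absolutely continuous part of $\nu^\theta$. We claim that for some integer $j$,
\begin{equation}\label{eq:minor}
\int\min(u^\theta,2^j)\,d\lambda\ge1/j\qquad\text{whenever }|\theta-\bt|\le1/j\ .
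\end{equation}
If not, choose $\theta^j$ violating \eqref{eq:minor} for each $j$. Let $A_j$ be the union of $\{u^{\theta^j}>2^j\}$ and a null set carrying the singular part of $\nu^{\theta^j}$. Then $\lambda(A_j)\le2^{-j}$ and $\nu^{\theta^j}(A_j)\to1$. By setwise convergence, $\nu(\bigcup_{j\ge i}A_j)=1$ for every $i$. So $\nu$ is carried by the null set $\limsup A_j$, a contradiction.

Shrink $U$ so that \eqref{eq:minor} applies on it, for each $p$. A sum of $l$ of the variables $\xi_{p+1}(y_i)$ has a law bounded below by $b^l\nu^\theta$. It is therefore a mixture giving weight $b^l/j$ to a probability density bounded by $j2^j$. Divide the $k$ terms into $\lfloor k/l\rfloor$ such blocks and a remainder, and condition on the mixture labels. Outside an event of probability $C/N$, at least $c'N$ blocks have the bounded density, for some $c'>0$. By \cite[Theorem 1]{bobkov}, a sum of $k'$ independent vectors in $\R^d$ with densities bounded by $K$ has a density bounded by $K(e/k')^{d/2}$. Adding the other, independent, terms preserves this bound. After scaling by $N^{-1/2}$, the conditional density is bounded by a constant.
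\end{proof}

We now realise the resampling step with Poisson clocks. Give particle $i$ at time $p$ an independent unit-rate Poisson process $\Pi_p^i$ on $(0,\infty)$, and let it give birth at the instants $t/G_p^{\theta^N}(x_p^i)$, $t\in\Pi_p^i$. For $j\in[N]$ let $a_p^j$ be the parent in the $j$-th birth of the whole population, and let $\tau_p$ be the instant of the $N$-th birth. Draw $x_{p+1}^j$ from $M_{p+1}^{\theta^N}(x_p^{a_p^j},\cdot)$. Put $W_p=\sum_iG_p^{\theta^N}(x_p^i)$. Given the system up to time $p$, the $a_p^j$ are independent with probabilities $G_p^{\theta^N}(x_p^i)/W_p$, as required, and $W_p\tau_p$ is an independent $\mathrm{Gamma}(N,1)$ variable.

Fix $J\subset[N]$ with $|J|\ge N/3$. A \emph{bare line} of length $p$ is a sequence $i_0,\ldots,i_p\in J$ such that, for each $q<p$, particle $i_{q+1}$ at time $q+1$ is the only child of particle $i_q$ at time $q$. Let $B_p$ be the set of final indices $i_p$ of these lines. Put $\mathscr A_p=\sigma(a_{0:p-1},\tau_{0:p-1})$ and $T=4/\kappa$.

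\begin{lem}\label{lem:bare}
The following hold under $\PP^\theta$, for $\theta\in U$ and $p<n$.
\begin{itemize}
\item[(i)] $\PP^\theta(\tau_p>T)\le C/N$.
\item[(ii)] Given $\mathscr A_p$, the trajectories along the bare lines of length $p$ are i.i.d.\ and independent of the other particles at times $0,\ldots,p$. If $\tau_0,\ldots,\tau_{p-1}\le T$, the law of their endpoints is bounded below by $e^{-nT}\eta_p^\theta$.
\item[(iii)] $\PP^\theta(|B_p|<cN)\le C/N$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Outside an event of probability $C/N$ we have $W_p\ge\kappa N/2$, by Lemma \ref{lem:frozen}, and $W_p\tau_p\le2N$.

(ii) The factor $W_q^N$ in the density of $\tau_q$ cancels the denominators of the resampling probabilities. The joint law of $(x_{0:p},a_{0:p-1},\tau_{0:p-1})$ is thus
\[
\prod_{i=1}^N\eta_0(dx_0^i)\ \prod_{q<p}\Big\{\frac{\tau_q^{N-1}\,d\tau_q}{(N-1)!}\prod_{i=1}^Ne^{-\tau_qG_q^\theta(x_q^i)}\,Q_{q+1}^\theta\big(x_q^{a_q^i},dx_{q+1}^i\big)\Big\}\ .
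\]
For fixed $(a,\tau)$ this is a product over the trees of the genealogical forest. Each bare line is an entire tree, with conditional law proportional to
\[
\eta_0(dx_0)\prod_{q<p}e^{-\tau_qG_q^\theta(x_q)}\,Q_{q+1}^\theta(x_q,dx_{q+1})\ .
\]
This measure has mass at most $\gamma_p^\theta(1)$. If all $\tau_q\le T$, its last marginal is at least $e^{-nT}\gamma_p^\theta$.

(iii) We use induction, starting from $B_0=J$. Suppose that the claim holds at time $p$. On the event $\{|B_p|\ge cN;\ \tau_0,\ldots,\tau_{p-1}\le T\}$, part (ii) shows that the weights $G_p^\theta(x_p^i)$, $i\in B_p$, are conditionally i.i.d.\ in $[0,1]$ with mean at least $e^{-nT}\kappa$. So their sum exceeds $c'N$ outside an event of probability $C/N$, for some $c'>0$. When it does, the resampling probabilities $w_i$ satisfy $w_i\le1/(c'N)$ and $\sum_{i\in B_p}w_i\ge c'$.

Now $|B_{p+1}|$ counts the $i\in B_p$ that have exactly one child, with that child in $J$. Given the system up to time $p$, and for $c'N\ge2$, its mean is
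\[
|J|\sum_{i\in B_p}w_i(1-w_i)^{N-1}\ge\tfrac13\,c'e^{-2/c'}N\ .
\]
Changing one $a_p^j$ changes $|B_{p+1}|$ by at most $2$, so its conditional variance is at most $2N$. Chebyshev's inequality completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Let $\PP_k$ be the joint law of the parameters, particles and clocks when $\theta_p^N$ is chosen by the randomised rule for $p<k$ and by the practical rule for $p\ge k$. Thus $\PP_0=\PP$ and $\PP_n=\widetilde\PP$. The property to be proved is transitive, so it suffices to establish it for the pair $(\PP_k,\PP_{k+1})$, for each $k<n$.

These two laws agree on $\theta_{0:k-1}^N$ and on the particles and clocks at times $0,\ldots,k$. Given $\theta^N_{0:k-1}$, these particles form a frozen algorithm. Take $J=[N]\setminus I$ and define
\[
R=\big\{i\in B_k:\ \Pi_k^i\cap(0,T]=\varnothing\big\}\ .
\]
Let $\mathscr G$ be generated by $\theta_{0:k-1}^N$, $\mathscr A_k$, the clocks $\Pi_k^1,\ldots,\Pi_k^N$, and the positions of all particles at times $0,\ldots,k$ \emph{except} those on the bare lines ending in $R$. Put
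\[
Z=\sqrt N\,\{\theta_k^N-m_k(\theta^N)\}\ ,\qquad\mathscr H=\mathscr G\vee\sigma(Z)=\mathscr G\vee\sigma(\theta_k^N)\ .
\]
We first compare the two laws on $\mathscr H$, and then extend the comparison to $Y_I$.
\begin{itemize}
\item Consider the event
\[
\Omega=\big\{\theta_p^N\in U_p\text{ and }\tau_p\le T\text{ for all }p<k\,;\ |R|\ge cN\big\}\in\mathscr G\ .
\]
The clocks at time $k$ are independent of the system up to that time, so $|R|$ is conditionally binomial with parameters $|B_k|$ and $e^{-T}$. By \eqref{eq:rand} and Lemma \ref{lem:bare}, $\PP_k(\Omega)\to1$ uniformly in $I$, if $c$ is small enough.

Under $\PP_k$, the variable $Z$ is the sum of $N^{-1/2}\sum_{i\in R}\xi_{k+1}(x_k^i)$ and a $\mathscr G$-measurable term. Lemmas \ref{lem:bare}(ii) and \ref{lem:anti} show that, on $\Omega$, its conditional law satisfies
\[
\PP_k(Z\in A\mid\mathscr G)\le C\,\{\lambda(A)+1/N\}\qquad\text{for all Borel }A\ .
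\]
Lemma \ref{lem:frozen} also gives $\PP_k(\Omega,|Z|>K)\le C(K^{-2}+1/N)$. Under $\PP_{k+1}$, the variable $Z$ is standard Gaussian and independent of $\mathscr G$, with density at least $(2\pi)^{-d/2}e^{-K^2/2}$ on the ball of radius $K$. Since the two laws agree on $\mathscr G$, integration over sections gives, for $H\in\mathscr H$,
\[
\PP_k(H)\le\PP_k(\Omega^c)+C(K^{-2}+1/N)+Ce^{K^2/2}\,\PP_{k+1}(H)\ .
\]
Choose $K$ large and integrate over level sets. For all large $N$ and every $\mathscr H$-measurable $\psi$ with values in $[0,1]$, we obtain
\begin{equation}\label{eq:H}
\E_k[\psi]\le\eps/2+C_\eps\,\E_{k+1}[\psi]\ .
\end{equation}

\item Since $G_k^\theta\le1$, no particle in $R$ gives birth during $(0,T]$, whatever its position and whatever the value of $\theta_k^N$. The birth instants of the other particles are $\mathscr H$-measurable. Hence $D=\{\tau_k\le T\}$ belongs to $\mathscr H$, and on $D$ the positions of the $N$ selected parents are $\mathscr H$-measurable.

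Given the system up to and including this selection, the law of the later particles and parameters depends only on those positions and on $\theta_{0:k}^N$. It is the same under $\PP_k$ and $\PP_{k+1}$. The remaining components of $Y_I$ are $\mathscr H$-measurable, because bare lines avoid $I$. Consequently there is one $\mathscr H$-measurable function $\psi_F$, with $0\le\psi_F\le1_D$, such that
\[
\PP_j(D,\ Y_I\in F)=\E_j[\psi_F]\qquad\text{for both }j=k\text{ and }j=k+1\ .
\]
Applying \eqref{eq:H} to $\psi_F+1_{D^c}$ yields
\[
\PP_k(Y_I\in F)\le\eps/2+C_\eps\,\PP_{k+1}(Y_I\in F)+C_\eps\,\PP_{k+1}(D^c)\ .
\]
\end{itemize}
Under $\PP_{k+1}$ all of $\theta_{0:k}^N$ is randomised, so $\PP_{k+1}(D^c)\to0$ by \eqref{eq:rand} and Lemma \ref{lem:bare}(i). This proves the theorem.
\end{proof}

\subsection{Weak Law of Large Numbers}

Theorem \ref{thm:dec} concerns only part of the particles, but this is enough for averages. The results of this subsection do not use (H3).

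\begin{theorem}\label{thm:wlln}
Assume (H1-2). Then $\theta^N\prob\bt$. Moreover, for each $\eps>0$ there is $C_\eps$ such that, for all $p\le n$, $t>0$ and families $h$ on $E_p$,
\[
\limsup_{N\to\infty}\PP\big(|\Delta_p^N(h)|>t\big)\le\eps+C_\eps\|h\|_p^2/t^2\ .
\]
In particular, $\Delta_p^N(h)=O_\PP(1)$ if $\|h\|_p<\infty$, and $\Delta_p^N(h)\prob0$ if $\|h\|_p=0$.
\end{theorem}

\begin{cor}[WLLN]\label{cor:wlln}
Assume (H1-2) and let $f\in\mathcal C_p$. Then $\eta_p^N(f)\prob\eta_p(f)$ and $\Gamma_p^N(f)=O_\PP(1)$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:wlln} and Corollary \ref{cor:wlln}]
The convergence of $\theta^N$ follows from \eqref{eq:rand} and Theorem \ref{thm:dec}. Partition $[N]$ into two sets of size at most $2N/3$. If $|\Delta_p^N(h)|>t$, then one of these sets $I$ satisfies
\[
\Big|\sum_{i\in I}\big\{h^{\theta^N}(x_p^i)-\eta_p^{\theta^N}(h^{\theta^N})\big\}\Big|>\tfrac12\,t\sqrt N\ .
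\]
This event is determined by $Y_I$. Under $\widetilde\PP$ we may condition on $\theta^N$, so by \eqref{eq:rand} and Lemma \ref{lem:frozen} its probability has upper limit at most $C\|h\|_p^2/t^2$. Theorem \ref{thm:dec} transfers the bound to $\PP$.

For the corollary, $\eta_p^N(f)=\eta_p^{\theta^N}(f)+O_\PP(N^{-1/2})\prob\eta_p(f)$. Comparing two products of numbers in $[0,1]$ gives $|\Gamma_p^N(1)|\le\sum_{q<p}|\Delta_q^N((G_q^\theta)_\theta)|=O_\PP(1)$. Now use \eqref{eq:link}.
\end{proof}

\subsection{Central Limit Theorems}

Let $V_0,\ldots,V_n$ be independent centred Gaussian fields, where $V_q$ is indexed by $L^2(\eta_q)$ and has covariance $\mathrm{Cov}_{\eta_q}(f,g)$. For $f\in L^2(\eta_p)$ define
\[
\Gamma_p(f)=\sum_{q=0}^p\gamma_q(1)\,V_q(Q_{q,p}f)\ ,\qquad\Delta_p(f)=\Gamma_p\big(f-\eta_p(f)\big)/\gamma_p(1)\ .
\]
These are the limiting fluctuations of the perfect algorithm \cite[Chapter 9]{delmoral}. As in Lemma \ref{lem:frozen}, $\Var\,\Gamma_p(f)\le(p+1)\gamma_p(f^2)$.

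\begin{theorem}[CLT]\label{thm:clt}
Assume (H1-3). Jointly over any finite collection of pairs $(p,f)$ with $p\le n$ and $f\in\mathcal C_p$,
\[
\sqrt N\,[\gamma_p^N-\gamma_p^{\theta^N}](f)\Rightarrow\Gamma_p(f)\ ,\qquad
\sqrt N\,[\eta_p^N-\eta_p^{\theta^N}](f)\Rightarrow\Delta_p(f)\ .
\]
\end{theorem}
\begin{proof}
Corollary \ref{cor:wlln} and Lemma \ref{lem:set}(ii) give
\begin{equation}\label{eq:a}
\gamma_q^N(f)\prob\gamma_q(f)\qquad\text{for }q\le n,\ f\in\mathcal B_b(E_q)\ .
\end{equation}
By \eqref{eq:link} and Slutsky's lemma, it is enough to prove the joint convergence of the $\Gamma_p^N(f)$. We do so in three steps.
\begin{itemize}
\item We first show that, for bounded $f$ and $q\le p$,
\begin{equation}\label{eq:b}
V_q^N\big(Q_{q,p}^{\theta^N}f-Q_{q,p}f\big)\prob0\ .
\end{equation}
The family $h^\theta=Q_{q,p}^\theta f-Q_{q,p}f$ has $\|h\|_q=0$, by Lemma \ref{lem:set}(ii). For $q=0$ the left side of \eqref{eq:b} is $\Delta_0^N(h)$, and Theorem \ref{thm:wlln} applies. For $q\ge1$ put $g^\theta=Q_q^\theta\{h^\theta-\eta_q^\theta(h^\theta)\}$. Then $\eta_{q-1}^\theta(g^\theta)=0$, and $\|g\|_{q-1}\le\|h\|_q=0$ by Jensen's inequality. We have
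\[
V_q^N(h^{\theta^N})=\Delta_q^N(h)-\Delta_{q-1}^N(g)\big/\eta_{q-1}^N(G_{q-1}^{\theta^N})\ .
\]
The denominator equals $\gamma_q^N(1)/\gamma_{q-1}^N(1)$ and has a positive limit. So \eqref{eq:b} again follows from Theorem \ref{thm:wlln}.

\item Next fix bounded functions $f_0,\ldots,f_n$. Given the particles before time $q$, the variable $V_q^N(f_q)$ is a normalised sum of bounded, centred, i.i.d.\ terms. By Taylor's formula, the conditional expectation of $\exp\{\mathrm iV_q^N(f_q)\}$ is $\exp(-\sigma_{q,N}^2/2)+O(N^{-1/2})$. Here $\sigma_{q,N}^2$ is the variance of $f_q$ under the sampling law $\eta_q^N-N^{-1/2}V_q^N$, and by \eqref{eq:a} it tends in probability to $\Var_{\eta_q}(f_q)$. Conditioning successively for $q=n,\ldots,0$ gives
\[
\E\exp\Big\{\mathrm i\sum_qV_q^N(f_q)\Big\}\to\exp\Big\{-\tfrac12\sum_q\Var_{\eta_q}(f_q)\Big\}\ .
\]
By linearity, the fields $V_q^N$ converge jointly to the $V_q$ on finite collections of bounded functions. With \eqref{eq:tele}, \eqref{eq:a} and \eqref{eq:b}, this proves the theorem for bounded $f$.

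\item Finally let $f\in\mathcal C_p$ and $r_K=f1_{\{|f|>K\}}$. By \eqref{eq:link}, Theorem \ref{thm:wlln} and Corollary \ref{cor:wlln},
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\PP\big(|\Gamma_p^N(r_K)|>t\big)=0\qquad\text{for all }t>0\ .
\]
Also $\Gamma_p(r_K)\to0$ in $L^2$. The joint convergence for the bounded functions $f-r_K$ therefore extends to $f$.\qedhere
\end{itemize}
\end{proof}

To centre at $\gamma_n$, only expectations need to be differentiated.

\begin{cor}\label{cor:delta}
Assume (H1-3) and let $\phi\in\mathcal C_n$. Suppose that $m=(m_0,\ldots,m_{n-1})$ and $\theta\mapsto\gamma_n^\theta(\phi)$ are differentiable at $\bt$, with derivatives $A$ and $b$. Then, with $\Xi=(\Delta_p(\xi_{p+1}))_{p<n}$,
\[
\sqrt N\,[\gamma_n^N-\gamma_n](\phi)\Rightarrow\Gamma_n(\phi)+b\,(\mathrm{Id}-A)^{-1}\,\Xi\ ,
\]
which is a centred Gaussian variable. The same statement holds with $(\eta,\Delta_n)$ in place of $(\gamma,\Gamma_n)$.
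\end{cor}
\begin{proof}
We have $\sqrt N\{\theta^N-m(\theta^N)\}=\Xi^N:=(\Delta_p^N(\xi_{p+1}))_{p<n}$ and $\theta-m(\theta)=(\mathrm{Id}-A)(\theta-\bt)+o(|\theta-\bt|)$. The matrix $A$ is strictly block lower triangular, so $\mathrm{Id}-A$ is invertible. As $\theta^N\prob\bt$, it follows that $\sqrt N(\theta^N-\bt)=(\mathrm{Id}-A)^{-1}\Xi^N+o_\PP(1)$. Expand $\gamma_n^{\theta^N}(\phi)$, or $\eta_n^{\theta^N}(\phi)$, at $\bt$ and apply Theorem \ref{thm:clt}.
\end{proof}

\subsection{Stability}

In both examples of Section \ref{sec:ex} the centring in Theorem \ref{thm:clt} is deterministic at time $n$, and no derivative is involved.

\begin{theorem}[Stability]\label{thm:stab}
Assume (H1-3) and let $\phi\in\mathcal C_n$. If $\gamma_n^\theta(\phi)$ is constant near $\bt$, then
\[
\sqrt N\,[\gamma_n^N-\gamma_n](\phi)\Rightarrow\mathcal N\Big(0,\ \sum_{p=0}^n\gamma_p(1)^2\,\Var_{\eta_p}(Q_{p,n}\phi)\Big)\ .
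\]
If $\eta_n^\theta(\phi)$ is constant near $\bt$, then $\sqrt N\,[\eta_n^N-\eta_n](\phi)\Rightarrow\Delta_n(\phi)$.
\end{theorem}
\begin{proof}
Since $\theta^N\prob\bt$, these quantities coincide with those in Theorem \ref{thm:clt} with probability tending to one.
\end{proof}

The stability identity of \cite[Theorem 4.4]{bjkt}, namely $\Phi_p^\theta(\eta_{p-1})=\eta_p$, implies that $\eta_p^\theta=\eta_p$ for all $p$. The second conclusion then holds for every $\phi\in L^2(\eta_n)$.

\begin{rem}\label{rem:kernel}
Assumption (H3) cannot be omitted. Take $n=1$, $E_1=E_0$ and $G_0\equiv1$. Let $\phi$ take the values $\pm1$, let $|h^\theta|\le1/2$, and suppose that $\eta_0(\phi)=\eta_0(h^\theta)=\eta_0(\phi h^\theta)=0$. Then
\begin{equation}\label{eq:kernel}
M_1^\theta(x,dx')=\big\{1+h^\theta(x)\phi(x')+\phi(x)h^\theta(x')\big\}\,\eta_0(dx')
\end{equation}
is an $\eta_0$-reversible Markov kernel with $M_1^\theta\phi=h^\theta$, so that
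\begin{equation}\label{eq:onestep}
\sqrt N\,[\eta_1^N-\eta_1](\phi)=\sqrt N\,\eta_0^N(h^{\theta^N})+V_1^N(\phi)\ .
\end{equation}
Let $x=(s,u)$ be uniform on $\{\pm1\}\times[-1,1]$, with $\phi=s$, $\xi_1=u$ and $h^\theta=\mathrm{sign}(\theta)\,u/2$. Then (H1-2) hold, but the limit of \eqref{eq:onestep} is $|Z|/\sqrt{12}+Z'$, with $Z,Z'$ independent standard Gaussian variables.
\end{rem}

\begin{rem}
Assumption (H2) can always be enforced. Adding independent $\mathcal N(0,\sigma^2\mathrm{Id}/N)$ noise to $\theta_p^N$, for any $\sigma>0$, amounts to giving each particle a fresh Gaussian coordinate $z$ and using the spread-out statistic $\xi_{p+1}+\sigma z$. This does not change the limits in Theorem \ref{thm:stab}.
\end{rem}

\section{Arbitrary Summary Statistics}\label{sec:arb}

We now drop (H2) and determine how much regularity is needed in its place.

\subsection{Assumptions}

For $\alpha>0$ let $\omega_\alpha(r)=\{\log(e+1/r)\}^{-\alpha}$, with $\omega_\alpha(0)=0$. Let $\Theta$ be a set containing $\bt$ and all possible values of $\theta^N$.
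\begin{itemize}
\item[(\textbf{H4})] There is $C$ such that, for $1\le p\le n$, $f\in\mathcal B_b(E_p)$ and $\theta,\theta'\in\Theta$,
\[
\|Q_p^\theta f-Q_p^{\theta'}f\|_\infty\le C\,\|f\|_\infty\,\omega_\alpha\big(|\theta_{0:p-1}-\theta'_{0:p-1}|\big)\ .
\]
\end{itemize}
Under (A2), the map $\theta\mapsto Q_p^\theta f$ is Lipschitz in the supremum norm for each $f$. By the uniform boundedness principle, $\theta\mapsto Q_p^\theta$ is then Lipschitz in operator norm. Thus (A2) implies (H4) for every $\alpha$.

\subsection{Central Limit Theorem}

\begin{theorem}[CLT]\label{thm:log}
Assume (H4) with $\alpha>1/2$. If the statistics are bounded, the conclusion of Theorem \ref{thm:clt} holds for bounded $f$. It also holds for any other rule in which $\theta_p^N$ is a function of the particles up to time $p$ and $\theta^N$ converges in probability to a point of $\Theta$, taken as $\bt$.
\end{theorem}
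\begin{proof}
By (H4), $\eta_p^\theta(f)$ is continuous on $\Theta$ for bounded $f$. The proof of Theorem \ref{thm:clt} therefore applies once $\theta^N\prob\bt$, \eqref{eq:a} and \eqref{eq:b} are known.
\begin{itemize}
\item We have $\gamma_p^N(f)=\gamma_{p-1}^N(Q_p^{\theta^N}f)+O_\PP(N^{-1/2})$. If \eqref{eq:a} holds at time $p-1$ and $\theta_{0:p-1}^N\prob\bt_{0:p-1}$, then (H4) gives \eqref{eq:a} at time $p$. For the practical algorithm this in turn gives $\theta_p^N\prob\bt_p$. Both limits follow by induction, starting from the law of large numbers at time $0$.

\item For \eqref{eq:b}, condition on the particles before time $q$ and put $X(\theta)=V_q^N(Q_{q,p}^\theta f)$ for deterministic $\theta\in\Theta$. Each $Q_j^\theta$ has norm at most one, so $\|Q_{q,p}^\theta f-Q_{q,p}^{\theta'}f\|_\infty\le C\omega_\alpha(|\theta-\theta'|)$. Hence $X$ is continuous and, by Hoeffding's lemma, $X(\theta)-X(\theta')$ is centred sub-Gaussian with scale $C\omega_\alpha(|\theta-\theta'|)$.

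Let $r_j=\exp(-2^j)$ and $\Theta_k=\{\theta\in\Theta:|\theta-\bt|\le r_k\}$. Put $S_k=\{\bt\}$, and for $j>k$ choose an $r_j$-net $S_j\subset\Theta_k$ with $\log|S_j|\le C2^j$. Link each point of $S_{j+1}$ to a nearest point of $S_j$. The increment along such a link has scale at most $C2^{-\alpha j}$. The largest of these increments in absolute value thus has mean at most $C2^{j/2-\alpha j}$. Summing over $j$ and using continuity,
\[
\E\sup_{\theta\in\Theta_k}|X(\theta)-X(\bt)|\le C\sum_{j\ge k}2^{(1/2-\alpha)j}\ ,
\]
uniformly in $N$. The right side tends to $0$ as $k\to\infty$, and $\PP(\theta^N\in\Theta_k)\to1$ for each $k$. This proves \eqref{eq:b}.\qedhere
\end{itemize}
\end{proof}

For the practical algorithm, Corollary \ref{cor:delta} and Theorem \ref{thm:stab} follow as before for bounded $\phi$, with $\theta$ restricted to $\Theta$. Under (A1-2) the product rule gives the differentiability required in Corollary \ref{cor:delta}. So every model in \cite[Theorems 4.2--4.3]{bjkt} is covered, whether or not its statistics are spread out. The one-point expansion assumed in \cite{du} implies (H3), but is not comparable with (H4).

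\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
There is a model with $n=d=1$, $G_0\equiv1$, a bounded statistic and $\eta_0$-reversible kernels, which satisfies (H4) with $\alpha=1/2$ and $\Theta=\R$, and has the following property. For some bounded $\phi$ and some $c>0$, along a sequence $N\to\infty$,
\[
\PP\Big(\sqrt N\,[\eta_1^N-\eta_1](\phi)\ge c\sqrt{\log N}\Big)\to1\ .
\]
\end{theorem}
\begin{proof}
The construction is given in Appendix \ref{app}.
\end{proof}

This model satisfies (A1), (H1) and (H3), and its target does not depend on $\theta$. So (H2) cannot be removed from Corollary \ref{cor:wlln} or Theorem \ref{thm:stab}, and the range of $\alpha$ in Theorem \ref{thm:log} is optimal.

\section{Applications}\label{sec:app}

\subsection{Verifying the Assumptions}\label{sec:verif}

For the method of Section \ref{sec:bayes}, weak continuity of the kernels is enough.

\begin{prop}
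In the setting of Section \ref{sec:bayes}, with statistic \eqref{eq:mom}, suppose that the prior has a Lebesgue density and a finite fourth moment, and that the likelihoods $G_p$ are positive and bounded. Suppose that $M_p^\theta(x,\cdot)\to M_p(x,\cdot)$ weakly as $\theta\to\bt$, for $\eta_p$-almost every $x$. Then (H1-3) hold, and both conclusions of Theorem \ref{thm:stab} hold for every $\phi\in L^2(\eta_n)$.
\end{prop}
\begin{proof}
The measures $\gamma_p^\theta$ do not depend on $\theta$ and have positive bounded densities with respect to $\eta_0$. This gives (H1) and $\mathcal C_n=L^2(\eta_n)$.

A vector $v$ orthogonal to all partial derivatives of $\xi$ at all points makes $v\cdot\xi$ constant, so $v=0$. These derivatives therefore span $\R^d$. It follows that the polynomial map $(z_1,\ldots,z_d)\mapsto\sum_l\xi(z_l)$ has a Jacobian of rank $d$ at some point, and hence almost everywhere. Such a map sends absolutely continuous laws to absolutely continuous laws, which gives (H2).

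For bounded continuous $f$, dominated convergence gives $M_p^\theta f\to M_pf$ in $L^1(\eta_p)$. These functions are dense in $L^1(\eta_p)$, and by invariance every $M_p^\theta$ is a contraction of that space. So the convergence extends to all bounded measurable $f$. As $\eta_{p-1}$ and $\eta_p$ are equivalent, (H3) follows.
\end{proof}

The eigenvector kernel of Section \ref{sec:bayes} is weakly continuous by dominated convergence, because the direction $\pm v(\theta)$ is continuous at $\bt$. It therefore has the perfect asymptotic variance, although it violates (A1).

\subsection{Adaptive Tempering}

The CLT at the random terminal time of adaptive tempering is left open in \cite[Section 5.1]{bjkt}. Theorem \ref{thm:log} gives it, apart from one boundary case.

Let $\mathsf V\ge0$ be bounded and let $\pi_\beta\propto e^{-\beta\mathsf V}\eta_0$. Take $\theta_p=(\beta_{p+1},\zeta_p)$, with $0=\beta_0\le\beta_1\le\cdots\le1$. Let $G_p^\theta=e^{-(\beta_{p+1}-\beta_p)\mathsf V}$, and let $M_{p+1}^\theta$ depend on $\theta_p$ only and preserve $\pi_{\beta_{p+1}}$. Write $\mathrm{ESS}(\mu,w)=\mu(w)^2/\mu(w^2)$ and fix $\rho\in(0,1)$. The algorithm takes $\zeta_p^N=\eta_p^N(\xi_{p+1})$ for a bounded statistic. It takes for $\beta_{p+1}^N$ the first $\beta\in(\beta_p^N,1]$ with $\mathrm{ESS}(\eta_p^N,e^{-(\beta-\beta_p^N)\mathsf V})=\rho$, or $1$ if there is none. Define $\bt$ by the same rule with $\eta_p$ in place of $\eta_p^N$. Let $\hat n$ and $n$ be the first times at which $\beta_p^N$ and $\bar\beta_p$, respectively, equal $1$.

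\begin{prop}
Assume (H4) with $\alpha>1/2$, and that $\mathrm{ESS}(\eta_{n-1},e^{-(1-\bar\beta_{n-1})\mathsf V})>\rho$. Then, for bounded $\phi$,
\[
\sqrt N\,\{\gamma_{\hat n}^N(\phi)-\eta_0(e^{-\mathsf V}\phi)\}\Rightarrow\Gamma_n(\phi)\ ,\qquad\sqrt N\,[\eta_{\hat n}^N-\pi_1](\phi)\Rightarrow\Delta_n(\phi)\ .
\]
\end{prop}
\begin{proof}
By \cite[Theorem 5.1]{bjkt}, $\theta^N\prob\bt$ whenever $\mathsf V$ and the statistics are bounded and each $Q_p^\theta f$ is continuous at $\bt$ in the supremum norm. This holds under (H4), so Theorem \ref{thm:log} applies. With probability tending to one, $\beta_{n-1}^N<1$ and the empirical ESS at time $n-1$ and $\beta=1$ exceeds $\rho$. The ESS is non-increasing in $\beta$ \cite[Lemma 5.1]{bjkt}, so on this event $\beta_n^N=1$ and $\hat n=n$. Finally, $\gamma_n^\theta=e^{-\mathsf V}\eta_0$ whenever $\beta_n=1$, which identifies the centring.
\end{proof}

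\section{Summary}\label{sec:sum}

The CLT for adaptive SMC, and the equality of its variance with that of the perfect algorithm, do not require differentiable kernels. For spread-out statistics, continuity in probability at one point suffices. For arbitrary statistics, the critical logarithmic modulus of continuity has exponent $1/2$. Our results are for bounded weights, multinomial resampling, and fixed $n$ and $d$; the constants in Theorem \ref{thm:dec} are too large to be useful when $n$ or $d$ grows. We have also not characterised the laws, beyond spread-out ones, for which continuity alone suffices.

\appendix
\section{Proof of Theorem \ref{thm:sharp}}\label{app}

The digits of $\theta^N$ will record many empirical averages, and the kernel will read their signs.

\emph{The model.} For $\ell\ge1$ let $J_\ell=\{2^\ell,\ldots,2^{\ell+1}-1\}$ and let $L_\ell$ be the smallest factorial that is at least $\ell$. Put $N_\ell=2^{L_\ell}$ and $\eps_\ell=(2^\ell L_\ell)^{-1/2}$. Note that $\eps_{\ell+1}\le\eps_\ell/\sqrt2$ and $\sum_\ell\eps_\ell<5/2$.

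A state is $x=(s,(y_j)_{j\ge2})$. Under $\eta_0$, $s$ is a uniform sign. Independently for each $\ell$, one uniformly chosen $y_j$ with $j\in J_\ell$ is an independent uniform sign, and the others are $0$. Set $b_j=8N_\ell$ for $j\in J_\ell$, $D_1=1$ and $D_j=b_2\cdots b_j$. With $\chi(t)=\max\{-1,\min(1,t)\}$, define $\phi(x)=s$ and
\[
\xi_1(x)=\sum_{j\ge2}\frac{y_j}{D_j}\ ,\qquad
h_\ell^\theta(x)=\sum_{j\in J_\ell}y_j\,\chi\big(b_j\sin(2\pi N_\ell D_{j-1}\theta)\big)\ ,\qquad
h^\theta=\frac15\sum_{\ell\ge1}\eps_\ell\,h_\ell^\theta\ .
\]
Then $|h_\ell^\theta|\le1$, and the conditions of Remark \ref{rem:kernel} on $\phi$ and $h^\theta$ hold. We use the kernel \eqref{eq:kernel}.

\emph{Modulus of continuity.} Uniformly in $x$, the map $\theta\mapsto h_\ell^\theta(x)$ has Lipschitz constant at most $2\pi(8N_\ell)^{2^{\ell+1}}\le\exp(K\eps_\ell^{-2})$, for an absolute constant $K$. Let $r=|\theta-\theta'|\in(0,1/2]$. The levels with $K\eps_\ell^{-2}\le\frac12\log(1/r)$ contribute at most $C\sqrt r$ to $\|h^\theta-h^{\theta'}\|_\infty$. The other levels have $\eps_\ell\le\{2K/\log(1/r)\}^{1/2}$, so by geometric decay they contribute at most $C\{\log(1/r)\}^{-1/2}$. This proves (H4) with $\alpha=1/2$.

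\emph{Reading the digits.} Let $L=k!$, $L'=(k-1)!$ and $N=2^L$, with $k\to\infty$. The variables $S_j=N\eta_0^N(y_j)$ are integers in $[-N,N]$, and $N\theta^N=\sum_jS_j/D_j$. If $L'<\ell\le L$ and $j\in J_\ell$, then $N_\ell=N$ and
\[
ND_{j-1}\theta^N\equiv\frac{S_j+r_j}{b_j}\pmod1\ ,\qquad|r_j|\le N\sum_{i\ge1}(8N)^{-i}\le\frac17\ .
\]
Here $|S_j+r_j|/b_j\le1/4$. For $|t|\le1/4$, $\sin(2\pi t)$ has the sign of $t$ and modulus at least $4|t|$. So the coefficient of $y_j$ in $h_\ell^{\theta^N}$ is $\mathrm{sign}(S_j)$ whenever $S_j\ne0$. Writing $T_\ell=N^{-1/2}\sum_{j\in J_\ell}|S_j|$, we obtain
\[
\sqrt N\,\eta_0^N(h_\ell^{\theta^N})=T_\ell\qquad\text{for }L'<\ell\le L\ .
\]
For $\ell\le L'$ the left side is at least $-T_\ell$. For $\ell>L$ it is at least $-\sqrt N$, and $\sqrt N\sum_{\ell>L}\eps_\ell\le3$.

\emph{Size of the error.} Let $\ell\le L$ and $j\in J_\ell$. Then $u:=\E S_j^2=N2^{-\ell}\ge1$ and $\E S_j^4\le u+3u^2\le4u^2$. H\"older's inequality gives $\sqrt u/2\le\E|S_j|\le\sqrt u$, that is,
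\[
\tfrac12\,2^{\ell/2}\le\E T_\ell\le2^{\ell/2}\ .
\]
Changing one particle changes $\sum_{j\in J_\ell}|S_j|$ by at most $2$, so $\Var\,T_\ell\le2$. Hence $\sum_{\ell\le L}\eps_\ell|T_\ell-\E T_\ell|=O_\PP(1)$. Since $L_\ell\ge\ell$ and $L'=o(L)$,
\[
5\sqrt N\,\eta_0^N(h^{\theta^N})\ge\frac{L-L'}{2\sqrt L}-\sum_{\ell\le L'}\ell^{-1/2}-O_\PP(1)=\big(\tfrac12-o(1)\big)\sqrt L-O_\PP(1)\ .
\]
As $L=\log_2N$ and $V_1^N(\phi)=O_\PP(1)$, the theorem follows from \eqref{eq:onestep}.\qed

\end{document}
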